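# A Sharp Threshold for Spurious Stationary Points in the Determinant Formulation of the Hamiltonian Cycle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $N$ nodes is Hamiltonian exactly when $f(P)=-\det(I-P+ee^\top/N)$ attains the value $-N$ on the doubly stochastic matrices supported on the graph. A sharp threshold for this polyhedral constrained problem is established. We show that every feasible point with $f<-3N/4$ rounds to a Hamiltonian cycle, and that $f$ decreases strictly along the segment to that cycle. Hence every other stationary point is at least $N/4$ above the value $-N$, and this bound is attained for every $N$. We also show that second-order methods can be trapped above the threshold. On the complete graph, nondegenerate local minimizers with $|f|=O(N^{2/3})$ outnumber the Hamiltonian cycles by a factor of at least $(1-o(1))2^N$, and almost every cubic graph has such a minimizer with $|f|=o(N)$.

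## 1. Introduction

Let $\Gamma$ be a directed graph without loops on $N\ge3$ nodes; an undirected edge is treated as two opposite arcs. We study the problem

$$\min\{f(P):P\in\Omega\},\qquad f(P)=-\det\Big(I-P+\frac1Nee^\top\Big),\tag{1.1}$$

where $e$ is the vector of ones and $\Omega$ is the polytope of doubly stochastic matrices that vanish off the arcs of $\Gamma$. Ejov, Filar, Murray, and Nguyen [5] proved that $f\ge-N$, and that this value is attained if and only if $\Gamma$ has a Hamiltonian cycle (HC).

Problem (1.1) serves both as an approach to an NP-complete problem and as a test for second-order methods. Hager and Tarzanagh [8] use it to evaluate their Newton-type polyhedral active set algorithm (NPASA), which found an HC in about 82% of the Hamiltonian cubic graphs with 10 to 14 nodes. Their global theory guarantees only stationarity. Their local theory needs linearly independent active constraints, which fails at every HC of a cubic graph. This leaves two questions. How far must a method descend before it is certain to find an HC? Where else can a second-order method stop?

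In this paper, we answer the first question exactly, and we construct stopping points far from the optimum.

- **The threshold is $-3N/4$.** Below this level, rounding gives an HC, the HCs are the only stationary points, and convergent descent methods reach one in finitely many iterations (Theorem 3.5 and Corollary 3.7). For every $N\ge3$, there is a fractional stationary point at exactly this level (Theorem 4.2).
- **The Hamiltonicity gap is linear.** If $\Gamma$ is not Hamiltonian, then $f\ge-N+N/4$ on $\Omega$ (Corollary 3.6).
- **Second-order conditions do not suffice, even on easy graphs.** The HCs are at most a $(1+o(1))2^{-N}$ fraction of the strict local minimizers on the complete graph. Almost every cubic graph has a nondegenerate local minimizer whose value is a vanishing fraction of the optimal one (Theorems 4.6 and 4.7).

**Related work.** The Markov chain approach to Hamiltonicity goes back to Filar and Krass [7] and is surveyed in [2]. The term *Hamiltonicity gap* comes from Borkar, Ejov, and Filar [1], who proved that the gap is positive for a perturbed fundamental matrix. Over row stochastic matrices, the minimum of $f$ is minus the length of a longest cycle [5]. This gives a gap of $1$ for (1.1), the best earlier bound known to us. Filar, Haythorpe, and Murray [6] reduced $f$ to a principal minor and evaluated it by Gaussian elimination.

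The closest work is that of Haythorpe and Murray [9], whose interior point method attempts rounding at every iteration. They leave open whether all local minimizers of (1.1) are binary, and they expect a negative answer. They also state, without proof, that the global minimizers are typically a tiny fraction of the local ones, and that there are saddle points which are almost minimizers. We prove the negative answer, and we prove the statement about fractions for complete graphs. We also show that no saddle point is close to optimal in value.

Our tools include the matrix tree theorem [4] and stochastic complements [11]. Winding numbers of cycles also appear in recent work on the eigenvalues of doubly stochastic matrices [15]. Circulant graphs are a known source of spurious minimizers for the Kuramoto energy, which has none on the complete graph [10].

**Outline.** Section 2 collects the probabilistic structure of the objective. Section 3 analyzes the region below the threshold. Section 4 constructs stationary points at the threshold and local minimizers above it. Section 5 gives conclusions, and a numerical inequality is proved in the Appendix.

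**Notations.** An HC is directed and is identified with its permutation matrix. $Q_{ST}$ is the submatrix of $Q$ with rows $S$ and columns $T$. Matrix inequalities are entrywise, and $\|\cdot\|$ is the Frobenius norm. As in [8], $E(P)$ is the norm of the projection of $-\nabla f(P)$ onto the tangent cone of $\Omega$ at $P$, and $P$ is *stationary* if $E(P)=0$.

A stationary point $P$ is a *nondegenerate local minimizer* if two conditions hold: the minimizers of $\langle\nabla f(P),\cdot\rangle$ over $\Omega$ form the smallest face containing $P$, and the reduced Hessian on that face is positive definite. The critical cone is then the direction space of the face, so $P$ is a strict local minimizer by the second-order sufficient conditions [12, Chapter 12].

## 2. Problem structure

Let $Q$ be a doubly stochastic matrix on a set $S$ with $|S|\ge2$; diagonal entries are allowed. For $U\subsetneq S$, put $D_Q(U)=\det(I-Q_{UU})$, with $D_Q(\emptyset)=1$. Since $I-Q$ has zero row and column sums, all its cofactors are equal. Hence

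$$\tau(Q):=D_Q(S\setminus\{r\})$$

does not depend on $r$. By [6, Theorem 3], $f(P)=-N\tau(P)$ on $\Omega$.

Let $\psi:S\to S$ be the random map whose values are independent, with $\psi(i)=j$ having probability $Q_{ij}$. The matrix tree theorem [4] states that $D_Q(U)$ is the probability that $\psi$ has no cycle contained in $U$, where a fixed point counts as a cycle. In particular,

$$0\le\tau(Q)\le D_Q(U)\le1,\tag{2.1}$$

and $\tau(Q)>0$ if and only if $Q$ is irreducible.

Suppose that $Q$ is irreducible. For $T\subseteq S$ with $|T|\ge2$ and $U=S\setminus T$, the *stochastic complement*

$$Q[T]=Q_{TT}+Q_{TU}(I-Q_{UU})^{-1}Q_{UT}$$

is the transition matrix of the Markov chain observed only on $T$ [11]. The matrix $I-Q[T]$ is a Schur complement of $I-Q$. It follows that $Q[T]$ is doubly stochastic, that $Q[T][T']=Q[T']$ for $T'\subseteq T$, and that

$$Q[T]\ge Q_{TT},\qquad \tau(Q)=D_Q(U)\,\tau(Q[T])\le\tau(Q[T]).\tag{2.2}$$

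We call $i\to j$ a *dominant arc* of $Q$ if $Q_{ij}>1/2$. The following lemma is the source of the constant $3/4$.

**Lemma 2.1.** *Every entry $z$ of $Q$ satisfies $\tau(Q)\le1-z+z^2$. If $\tau(Q)>3/4$, then the dominant arcs form a permutation of $S$. This permutation is a single cycle when $|S|\le4$.*

*Proof.* Fix $j\in S$. If no cycle of $\psi$ avoids $j$, then $j$ lies on a cycle and so has a preimage. Therefore

$$\tau(Q)\le1-\prod_i(1-Q_{ij}).$$

If $z$ is an entry of column $j$, then the other entries sum to $1-z$, so the product is at least $(1-z)z$. This proves the first claim.

We have $1-z\ge4^{-z}$ on $[0,1/2]$. Thus, if no entry of column $j$ exceeds $1/2$, the product is at least $1/4$ and $\tau(Q)\le3/4$. When $\tau(Q)>3/4$, each column therefore contains exactly one entry above $1/2$, and these entries lie in distinct rows.

By (2.1), $\tau(Q)\le1-Q_{ii}$, so the resulting permutation has no fixed point. If $|S|\ge3$, then also $\tau(Q)\le1-Q_{ij}Q_{ji}$, so it has no cycle of length two. This proves the last claim. ∎

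## 3. Global analysis below the threshold

We first show that the cycles found by Lemma 2.1 on three and four nodes fit together into one cyclic order.

**Lemma 3.1.** *Let $P\in\Omega$ and $\tau(P)>3/4$. The nodes can be labeled $1,\dots,N$ so that, for every set $S\ni N$ with $|S|\ge3$, the dominant permutation of $P[S]$ maps each $j\in S\setminus\{N\}$ to the next larger element of $S$.*

*Proof.* By (2.2), Lemma 2.1 applies to every $P[S]$. Moreover, a dominant arc of $P[S]$ remains dominant in $P[T]$ whenever $T\subseteq S$ contains both its ends.

Fix a node $r$. For distinct $i,j\ne r$, write $i\prec j$ if the dominant cycle of $P[\{r,i,j\}]$ is $r\to i\to j\to r$. Exactly one of $i\prec j$ and $j\prec i$ holds.

For any three nodes other than $r$, the dominant cycle on these nodes and $r$ has the form $r\to a\to b\to c\to r$. Its arcs $a\to b$, $b\to c$, and $r\to a$ remain dominant on the respective triples, which gives $a\prec b$, $b\prec c$, and $a\prec c$. Hence $\prec$ is a linear order. Label the nodes $1\prec\dots\prec N-1$, and give $r$ the label $N$.

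Let $j\to k$ be dominant in $P[S]$, with $j\neq N$. We consider two cases.

**Case 1:** $k=N$. For every other $l\in S$, the dominant cycle on $\{N,j,l\}$ contains $j\to N$, so $l<j$.

**Case 2:** $k\ne N$. The dominant cycle on $\{N,j,k\}$ contains $j\to k$, so $j<k$. For every $l\in S\setminus\{N,j,k\}$, the dominant cycle on $\{N,j,k,l\}$ also contains $j\to k$, so $l$ is not between $j$ and $k$. ∎

Given a labeling, let $A$ be the cycle $1\to2\to\dots\to N\to1$. We measure the distance from $P$ to $A$ by the total weight of the backward arcs:

$$b_i=\sum_{j\le i}P_{ij}\quad(i<N),\qquad u=\sum_{i<N}b_i.$$

The next lemma shows that $u$ also controls the forward arcs.

**Lemma 3.2.** *For every doubly stochastic $P$ and every $k<N$,*

$$\sum_{i<k}\Big(b_i+\sum_{l>k}P_{il}\Big)\le u.\tag{3.1}$$

*Further, $\|P-A\|\le\sqrt{2N}\,u$.*

*Proof.* The first $k-1$ rows sum to $k-1$, and the first $k$ columns sum to $k$. Subtracting gives

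$$\sum_{i<k}\sum_{l>k}P_{il}=\sum_{i\ge k}\sum_{j\le k}P_{ij}-1\le\sum_{k\le i<N}b_i,$$

because row $N$ contributes at most $1$. This proves (3.1).

Let $\ell_{ij}\in\{1,\dots,N\}$ be congruent to $j-i$ modulo $N$. Since $\sum_{i,j}P_{ij}(j-i)=0$, we have

$$\frac1N\sum_{i,j}P_{ij}\ell_{ij}=\sum_{j\le i}P_{ij}=1+u.$$

Thus $1+u$ is an average winding number, and it is unchanged by a cyclic shift of the labels. Now $1-P_{N-1,N}=b_{N-1}\le u$. By shifting, every row of $P$ has weight at most $u$ off the cycle $A$. Hence each row of $P-A$ has norm at most $\sqrt2\,u$. ∎

The following lemma bounds $u$ by the objective value.

**Lemma 3.3.** *Let $P\in\Omega$ and $\tau=\tau(P)>3/4$. With the labeling of Lemma 3.1,*

$$u\le\frac{3(1-\tau)}{2\tau}<\frac12.$$

*Proof.* Put $D_k=D_P(\{1,\dots,k\})$ and $S_k=\{k,\dots,N\}$. For $j\le k<N$, let $h_{jk}$ be the probability that the chain started at $j$ first enters $S_k$ at $k$; in particular, $h_{kk}=1$. The Schur complement formula gives

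$$D_k=D_{k-1}\big(1-P[S_k]_{kk}\big),\qquad P[S_k]_{kk}=\sum_{j\le k}P_{kj}h_{jk}.$$

Since $D_0=1$ and $D_{N-1}=\tau$, summation yields

$$1-\tau=\sum_{j\le k<N}P_{kj}\,D_{k-1}h_{jk}.\tag{3.2}$$

It suffices to show that $D_{k-1}h_{jk}\ge2\tau/3$. For $j=k$, this follows from (2.1).

For $j<k$, put $Q=P[\{j\}\cup S_k]$, $U=\{1,\dots,k-1\}\setminus\{j\}$, and $z=Q_{jk}$. Then

$$h_{jk}=\frac{z}{1-Q_{jj}},\qquad D_{k-1}=D_P(U)(1-Q_{jj}),\qquad\tau=D_P(U)\tau(Q).$$

Lemma 3.1 gives $z>1/2$. Therefore, by Lemma 2.1,

$$D_{k-1}h_{jk}=\frac{\tau z}{\tau(Q)}\ge\frac{\tau}{z+z^{-1}-1}\ge\frac{2\tau}3.\qquad∎$$

The bound $u<1/2$ is what is needed for descent toward $A$.

**Lemma 3.4.** *Let $P$ be doubly stochastic with $u<1/2$, and put $P(s)=A+s(P-A)$. Then*

$$\frac{d}{ds}\log\tau(P(s))\le-u(1-2u),\qquad0\le s\le1.$$

*Proof.* By the proof of Lemma 3.2, $P(s)$ is positive on the arcs of $A$, so it is irreducible. Delete its last row and column, and write the result as $T(s)+sB$. Here $T(s)$ is strictly upper triangular, and $B$ consists of the entries $P_{ij}$ with $j\le i<N$. With $G=(I-T)^{-1}$, we have

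$$\tau(P(s))=\det(I-sBG).$$

The entry $G_{jk}\in[0,1]$ is the probability that the chain $P(s)$ goes from $j$ to $k$ by increasing steps only. It vanishes for $j>k$. For $j\le k$, the chain fails to do this at the first step that is nonincreasing or jumps over $k$. Hence

$$G_{jk}=1-s\sum_{j\le i<k}c_{ik}G_{ji},\qquad c_{ik}=b_i+\sum_{l>k}P_{il}.$$

Put $M=\frac{d}{ds}(sG)$. Multiplying by $s$ and differentiating gives

$$M_{jk}=1-s\sum_{j\le i<k}c_{ik}\,(G_{ji}+M_{ji}).$$

By (3.1), $\sum_{i<k}c_{ik}\le u$. Induction on $k$ now shows that $1-2u\le M_{jk}\le1$ for all $j\le k$. In particular, $M\ge0$.

Since $(I-T-sB)^{-1}\ge0$, we also have

$$(I-sBG)^{-1}=I+sB(I-T-sB)^{-1}\ge I.$$

Consequently,

$$-\frac d{ds}\log\tau(P(s))=\operatorname{tr}\big((I-sBG)^{-1}BM\big)\ge\operatorname{tr}(BM)=\sum_{j\le i<N}P_{ij}M_{ji}\ge u(1-2u).\qquad∎$$

We can now state the main result.

**Theorem 3.5.** *Let $\Gamma$ be any graph, and let $P\in\Omega$ satisfy $f(P)<-3N/4$. Then:*

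1. *The arcs with $P_{ij}>1/2$ form a Hamiltonian cycle $A$ of $\Gamma$.*
2. *If $P\ne A$, then $f$ decreases strictly along the segment from $P$ to $A$, and*
$$E(P)\ge\big(4\tau(P)-3\big)\sqrt{N/2}>0.\tag{3.3}$$

*Consequently, the connected components of $\{P\in\Omega:f(P)<-3N/4\}$ correspond one-to-one to the Hamiltonian cycles of $\Gamma$. Each component is star-shaped about its cycle and contains no other stationary point.*

*Proof.* Part 1 is Lemma 3.1 with $S$ equal to the set of all nodes.

If $P\ne A$, then $0<u<1/2$ by Lemmas 3.2 and 3.3, and Lemma 3.4 gives the strict decrease. The direction $A-P$ is feasible, so with $\tau=\tau(P)$,

$$E(P)\ge\frac{\langle-\nabla f(P),A-P\rangle}{\|A-P\|}\ge\frac{N\tau u(1-2u)}{\sqrt{2N}\,u}=\tau(1-2u)\sqrt{N/2}.$$

Lemma 3.3 gives $\tau(1-2u)\ge4\tau-3$, which proves (3.3).

The points of the sublevel set that round to a given $A$ form a relatively open set. This set contains the segment from each of its points to $A$. These disjoint sets cover the sublevel set, so they are its components. ∎

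**Corollary 3.6.** *If $\Gamma$ is not Hamiltonian, then $f\ge-3N/4$ on $\Omega$. For any $\Gamma$, every path in $\Omega$ between two distinct HCs contains a point with $f\ge-3N/4$.*

The next corollary requires no constraint qualification.

**Corollary 3.7.** *Let $P_0,P_1,\dots\in\Omega$ have nonincreasing objective values, and suppose that $\liminf_kE(P_k)=0$. If $f(P_k)<-3N/4$ for some $k$, then an iterate equals an HC after finitely many steps.*

*Proof.* Otherwise, (3.3) bounds $E$ away from zero on all later iterates. ∎

Monotonicity and $\liminf_k E(P_k)=0$ are the global convergence properties given for gradient projection in [3] and for NPASA in [8, Section 3].

**Remark 3.8.** We do not determine the best constant in the first statement of Corollary 3.6, but it is at least $33/64$. Let the nodes $1,\dots,7$ have the successor sets

$$\{3,4\},\ \{3,5\},\ \{4,6\},\ \{5,7\},\ \{6,1\},\ \{7,2\},\ \{1,2\}.$$

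The only permutations supported on this graph are $(1\,3\,4\,7)(2\,5\,6)$ and $(1\,4\,5)(2\,3\,6\,7)$, so it is not Hamiltonian. Give every arc the weight $1/2$. The set $\{3,\dots,7\}$ contains no cycle, so (2.2) gives $\tau(P)=P[\{1,2\}]_{12}=33/64$. Replacing a node by a directed path extends the example to every $N\ge7$.

## 4. Local analysis at and above the threshold

Let $Q$ be an irreducible doubly stochastic $K\times K$ matrix with zero diagonal. A *subdivision* of $Q$ is obtained by replacing each node $a$ by a directed path $V_a$ with at least one node. The arcs of the paths have weight $1$, and the arc from the last node of $V_a$ to the first node of $V_b$ has weight $Q_{ab}$.

The following lemma transfers stationarity from $Q$ to every graph that contains a spanning subdivision of $Q$.

**Lemma 4.1.** *Let $Z=(I-Q+ee^\top/K)^{-1}$, and let $\gamma$ be the smallest entry of $Z$. Every subdivision $P\in\Omega$ of $Q$ satisfies $\tau(P)=\tau(Q)$. Moreover:*

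1. *If $Z_{ba}=\gamma$ whenever $Q_{ab}>0$, then $P$ is stationary.*
2. *If $Z_{ba}=\gamma$ exactly when $Q_{ab}>0$, then the minimizers of $\langle\nabla f(P),\cdot\rangle$ over $\Omega$ are the matrices in $\Omega$ that vanish off the support of $P$.*

*Proof.* Apply (2.2) with $T$ the set of last nodes. Its complement contains no cycle of $P$, and $P[T]=Q$. Hence $\tau(P)=\tau(Q)$.

Put $C=Z-\gamma ee^\top\ge0$. Then $(I-Q)C=I-ee^\top/K$. Under the hypothesis of part 1, the diagonal of this identity gives $C_{aa}=1-1/K$. For $j\in V_a$ and $i\in V_b$, define

$$Y_{ji}=\begin{cases}-1/K,&\text{if $a=b$ and $j$ comes after $i$,}\\ C_{ab},&\text{otherwise.}\end{cases}$$

If $j$ is not a last node, then $((I-P)Y)_{ji}=\delta_{ij}$. If $j$ is a last node, then the identity for $C$ gives $((I-P)Y)_{ji}=\delta_{ij}-1/K$.

It follows that $(I-P+ee^\top/N)^{-1}-Y=xe^\top+ey^\top$ for some vectors $x$ and $y$. Thus, for every $X$ with zero row and column sums,

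$$\langle\nabla f(P),X\rangle=|f(P)|\sum_{i,j}X_{ij}Y_{ji}.$$

If $i$ is not a last node, then $Y_{ji}$ is minimized exactly by the nodes $j$ that come later on the same path. If $i$ is the last node of $V_b$, then $Y_{ji}\ge0$, with equality when $j\in V_a$ and $Q_{ba}>0$. Every row of $P$ is therefore supported on minimizers, which proves part 1.

Any other minimizer of the linear function also has every row supported on minimizers. Working backward along each path, the column sums force all path arcs to have weight $1$. The last nodes can then send weight only to first nodes. Under the hypothesis of part 2, they can do so only along the support of $P$. ∎

**Theorem 4.2.** *For every $N\ge3$, the complete graph has a fractional stationary point with $f=-3N/4$. It lies on a segment that joins two HCs and on which $f\le-3N/4$. The same is true for the cubic graph $K_{3,3}$.*

*Proof.* Take $K=3$ and $Q=(ee^\top-I)/2$. Then $\tau(Q)=3/4$ and $Z=\frac23I+\frac19ee^\top$, so Lemma 4.1 applies to every subdivision of $Q$. Paths with two nodes give $K_{3,3}$. If the two orientations of the triangle have weights $t$ and $1-t$, then $\tau=1-t+t^2\ge3/4$. ∎

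### 4.1. A circulant local minimizer

The points in Theorem 4.2 are saddle points. To obtain minimizers, let $K$ be large and put $W=\lfloor(\pi^2K/4)^{1/3}\rfloor$. Let $Q_t$ be the matrix on $\mathbb Z_K$ with

$$(Q_t)_{a,a+W}=1-t,\qquad(Q_t)_{a,a+W+1}=t.$$

The column sums show that every doubly stochastic matrix supported on these arcs has this form. Thus the corresponding face is a segment.

Throughout this subsection,

$$\tfrac12<t<\tfrac12+\tfrac4W,\qquad\mu=W+t,\qquad\beta=2\pi K/\mu.$$

Asymptotic statements refer to $K\to\infty$ and are uniform in $t$. Note that $K/\mu^3=4/\pi^2+O(1/W)$. A quantity is *negligible* if it is $O(W^{-m})$ for every fixed $m$.

The analysis rests on the roots of $p(\rho)=\rho^{W+1}-(1-t)\rho-t$. For a root $\rho$, put $c_\rho=\rho^W/p'(\rho)$.

**Lemma 4.3.** *The roots of $p$ are simple and satisfy $|c_\rho|\le2$. One root is $1$, with $c_1=1/\mu$, and the others lie in the open unit disk. They include principal roots $\rho_k=e^{\lambda_k}$, $0<|k|\le\log W$, such that, uniformly in $k$,*

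$$\mu\lambda_k=2\pi\mathrm ik+o(1),\qquad K\lambda_k=\mathrm ik\beta-2k^2+o(1),\qquad\mu c_{\rho_k}=1+o(1),$$

$$\frac{d(K\lambda_k)}{d\beta}=\mathrm ik+o(1),\qquad\frac{d^2(K\lambda_k)}{d\beta^2}=o(1).$$

*For all remaining roots, $\rho^K$ and its first two derivatives in $\beta$ are negligible.*

*Proof.* The equation $\rho^{W+1}=(1-t)\rho+t$ implies $|\rho|\le1$, with equality only for $\rho=1$. It also implies $\operatorname{Re}\rho^{W+1}\ge2t-1>0$. Hence

$$\Delta:=\rho p'(\rho)=W\rho^{W+1}+t$$

has real part above $1/2$. The roots are therefore simple and smooth in $t$, and $c_\rho=\rho^{W+1}/\Delta$. With primes now denoting derivatives in $t$, the function $\lambda=\log\rho$ satisfies

$$\lambda'=\frac{1-\rho}\Delta,\qquad\lambda''=-\frac{\lambda'(\rho+\Delta')}{\Delta},\qquad \Delta'=W\big(1-\rho+(1-t)\rho\lambda'\big)+1.\tag{4.1}$$

For $|k|\le\log W$, the contraction principle gives a unique solution $\lambda_k$ in the disk $|\lambda|\le1/2$ of

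$$W\lambda=2\pi\mathrm ik+\log(1-t+te^{-\lambda}).\tag{4.2}$$

Then $e^{\lambda_k}$ is a root, and $\lambda_0=0$. The logarithm equals $-t\lambda+\frac12t(1-t)\lambda^2+O(|\lambda|^3)$, so

$$\mu\lambda_k=2\pi\mathrm ik-\frac{\pi^2k^2}{2\mu^2}+O(|k|^3/W^3).$$

This gives the first two estimates. Since $\rho_k^{W+1}=1+O(|k|/W)$, the third follows as well. By (4.1),

$$\lambda_k'=-\frac{2\pi\mathrm ik}{\mu^2}\big(1+O(|k|/W)\big),\qquad\lambda_k''=O(k^2/W^3).$$

Together with $\beta'=-2\pi K/\mu^2$ and $\beta''=O(1)$, this proves the derivative estimates.

Finally, fix $m$, and let $\rho=e^\lambda$ be a root with $|\rho|^K\ge W^{-m}$ and $|\operatorname{Im}\lambda|\le\pi$. Then $\operatorname{Re}\lambda=O(W^{-3}\log W)$, and

$$|1-t+t/\rho|=|\rho|^W=1-O(W^{-2}\log W).$$

Since $|1-t+te^{\mathrm i\theta}|^2=1-2t(1-t)(1-\cos\theta)$, we get $\operatorname{Im}\lambda=O(\sqrt{\log W}/W)$. Thus $\lambda$ solves (4.2) with $k=O(\sqrt{\log W})$, and for large $K$ the root is either $1$ or principal. For the remaining roots, $\rho^K$ is therefore negligible. So are its derivatives, because (4.1) gives $\lambda'=O(1)$ and $\lambda''=O(W)$. ∎

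The scaling limit of the construction is described by the following functions. Put $z_k=(-1)^ke^{-2k^2}$ and $a_k=z_k/(1-z_k)$, and define

$$\Phi(\sigma,\varphi)=-\frac\sigma2+2\sum_{k\ge1}a_ke^{-k^2\sigma}\cos k\varphi\qquad(\sigma>-2),$$

$$\Theta(\sigma,\varphi)=\sqrt{\frac\pi\sigma}\sum_{m\in\mathbb Z}e^{-(\varphi-2\pi m)^2/(4\sigma)}=1+2\sum_{k\ge1}e^{-k^2\sigma}\cos k\varphi\qquad(\sigma>0).$$

Set $\Theta=0$ for $\sigma\le0$. The proof of the next lemma is in the Appendix.

**Lemma 4.4.** *If $|\sigma|\le1$, $|\varphi|\le\pi$, and $(\sigma,\varphi)\ne(0,0)$, then $\Theta(\sigma,\varphi)+\Phi(\sigma,\varphi)>\Phi(0,0)$.*

**Theorem 4.5.** *For every sufficiently large $K$, there is $t\in(1/2,1)$ with the following property. For any graph $\Gamma$, every subdivision $P\in\Omega$ of $Q_t$ is a nondegenerate local minimizer of (1.1), and $0<|f(P)|<NK^{-1/3}$.*

*Proof.* By Lemma 4.1, it suffices to find $t$ such that $\tau(Q_t)$ lies in $(0,K^{-1/3})$, has zero first derivative and negative second derivative in $t$, and the hypothesis of part 2 of that lemma holds.

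**Step 1: choice of $t$.** The matrix $I-Q_t+ee^\top/K$ has the eigenvalue $1$ and the eigenvalues

$$1-(1-t)\omega^W-t\omega^{W+1}=\prod_\rho(1-\rho\omega),\qquad\omega^K=1,\ \omega\ne1.$$

Multiplying these and using $p'(1)=\mu$ gives

$$\tau(Q_t)=\frac1\mu\prod_{\rho\ne1}(1-\rho^K).$$

By Lemma 4.3, the difference between $\log(W\tau(Q_t))$ and

$$\Lambda(\beta)=2\sum_{k\ge1}\log\big|1-e^{\mathrm ik\beta-2k^2}\big|$$

tends to zero uniformly, together with its first two derivatives in $\beta$. We have

$$\Lambda'(\pi)=0,\qquad\Lambda''(\pi)=2\sum_{k\ge1}\frac{k^2z_k}{(1-z_k)^2}<-0.2.$$

As $t$ varies, $\beta$ covers an interval whose length tends to $32/\pi>2\pi+2$. We can therefore choose $t=t_K$ at which $\tau(Q_t)$ has zero first derivative and negative second derivative, with $\beta\to\pi$ modulo $2\pi$. For this choice,

$$K^{1/3}\tau(Q_t)\to(4/\pi^2)^{1/3}e^{\Lambda(\pi)}=0.95\ldots.$$

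**Step 2: the inverse matrix.** The matrix $Z$ is circulant; write $Z_{a,a+y}=g(y)$. The derivative of $\log\tau(Q_t)$ in $t$ is $K\big(g(-W)-g(-W-1)\big)$, so $g(-W)=g(-W-1)$. It remains to prove that

$$g(y)>g(-W)\quad\text{for }|y|\le K/2,\ y\notin\{-W,-W-1\}.\tag{4.3}$$

Up to an additive constant, $g$ is the unique solution on $\mathbb Z_K$ of

$$g(y)-(1-t)g(y-W)-t\,g(y-W-1)=\delta_{y0}-1/K.\tag{4.4}$$

Let $R(y)$ be the probability that the walk on $\mathbb Z$ from $0$, with steps $W$ and $W+1$ taken with probabilities $1-t$ and $t$, visits $y$. Then $R(y)=0$ for $y<0$. Its linear recurrence gives $R(y)=\sum_\rho c_\rho\rho^y$ for $y\ge-W$. Define

$$H(y)=-\frac y{K\mu}+\sum_{\rho\ne1}\frac{c_\rho\,\rho^{y+K}}{1-\rho^K}.$$

The function $R+H$ satisfies (4.4) on $\mathbb Z$. Also, $H(y-K)=H(y)+R(y)$ for $0\le y<K$. Hence

$$g(y)=R(y)+H(y)+\text{const},\qquad-K\le y<K.$$

For $|y|\le K/2$, write $y=n\mu+\xi$ with $n\in\mathbb Z$ and $|\xi|\le\mu/2$. Put $\sigma=2n\mu/K$ and $\varphi=2\pi\xi/\mu$. Then $\mu H(y)$ differs by a negligible amount from the real function

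$$\Phi_K(\sigma,\varphi)=-\frac\sigma2-\frac{\mu\varphi}{2\pi K}+\sum_{0<|k|\le\log W}\frac{\mu c_{\rho_k}\rho_k^K}{1-\rho_k^K}\exp\Big(\frac\sigma2(K\lambda_k-\mathrm ik\beta)+\frac{\varphi\mu\lambda_k}{2\pi}\Big).$$

By Lemma 4.3 and dominated convergence, $\Phi_K\to\Phi$ with all derivatives, uniformly for $|\sigma|\le3/2$ and $|\varphi|\le\pi$.

**Step 3: proof of (4.3).** Suppose that (4.3) fails at some $y=y_K$ for infinitely many $K$. Along a subsequence, $(\sigma,\varphi)$ converges to a point $(\sigma^*,\varphi^*)\in[-1,1]\times[-\pi,\pi]$. The scaled coordinates of $-W$ converge to $(0,0)$. We consider two cases.

**Case 1:** $(\sigma^*,\varphi^*)\ne(0,0)$. We have

$$R(y)=\sum_{m\ge-n}\Pr\big[\operatorname{Bin}(n+m,t)=(n+m)t+\xi-m\mu\big].$$

If $\sigma^*>0$, then $n\sim2\sigma^*\mu^2/\pi^2$. The de Moivre–Laplace theorem, applied for each fixed $m$, gives $\liminf\mu R(y)\ge\Theta(\sigma^*,\varphi^*)$. This inequality is trivial if $\sigma^*\le0$. By Lemma 4.4, $\liminf\mu\big(g(y)-g(-W)\big)>0$, a contradiction.

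**Case 2:** $(\sigma^*,\varphi^*)=(0,0)$. Put

$$l=n+1,\qquad j=y-nW\in\mathbb Z,\qquad\eta=\xi-t=j-lt.$$

The points $-W$ and $-W-1$ correspond to $(l,\eta)=(0,0)$ and $(0,-1)$.

Regard $(K/\mu)\Phi_K$ as a function of $(l,\eta)$. On the smallest rectangle containing these two points and the point for $y$, its second derivative in $\eta$ is $\kappa+o(1)$, and its derivative in $l$ is $\kappa/8-1+o(1)$, where

$$\kappa=16\,\Phi_{\varphi\varphi}(0,0)=-32\sum_{k\ge1}k^2a_k\in(3.7,3.8).$$

Its values at $(0,0)$ and $(0,-1)$ differ negligibly, since $g(-W)=g(-W-1)$. The interpolation remainder in $\eta$ and the mean value theorem in $l$ therefore give

$$K\big(g(y)-g(-W)\big)=KR(y)+\Big(\frac\kappa2+o(1)\Big)\eta(\eta+1)-\Big(1-\frac\kappa8+o(1)\Big)l+o(1).$$

For large $K$, the right side is positive in each of the following situations.

- If $l\le-1$, it is at least $1-\kappa/4+o(1)$, because $\eta(\eta+1)\ge-1/4$.
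- If $l=0$, then $\eta$ is an integer other than $0$ and $-1$, so $\eta(\eta+1)\ge2$.
- If $l\ge1$ and $\eta(\eta+1)\ge l/2$, it is at least $(3\kappa/8-1+o(1))\,l$.
- If $l\ge1$ and $\eta(\eta+1)<l/2$, then $0\le j\le n$. Indeed, either $j\le-1$ or $j\ge l$ would give $\eta(\eta+1)>l/2$, since $1/2<t<0.6$. Also $|j-nt|=|\eta+t|=O(\sqrt l)$. Hence $R(y)\ge\Pr[\operatorname{Bin}(n,t)=j]\ge c/\sqrt l$ for an absolute constant $c>0$. Since $\sigma\to0$, we have $l=o(K^{2/3})$, and so $KR(y)/l\to\infty$. The other terms are bounded below by $-O(l)$.

This contradiction proves (4.3). ∎

### 4.2. Complete graphs and cubic graphs

The minimizers of Theorem 4.5 are not binary, which settles the question in [9]. On the complete graph, they are far more numerous than the $(N-1)!$ global minimizers.

**Theorem 4.6.** *On the complete graph, (1.1) has at least $(1-o(1))\,2^N(N-1)!$ nondegenerate local minimizers with $|f|<2N^{2/3}$.*

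*Proof.* Let $N/3\le K\le N$. There are $N!\binom{N-1}{K-1}$ ways to split the nodes into nonempty directed paths indexed by $\mathbb Z_K$. The resulting subdivision of $Q_t$ determines the paths through its entries equal to $1$. Since $t\ne1/2$, it also distinguishes the steps $W$ and $W+1$, so it determines the indexing up to translation. There are therefore

$$\frac{N!}K\binom{N-1}{K-1}=(N-1)!\binom NK$$

distinct subdivisions. Sum over $K$ and apply Theorem 4.5. ∎

For a uniformly random cubic graph on $N$ labeled nodes, with $N$ even and $N\to\infty$, we use the following published facts.

- **(F1)** The number of cubic graphs is asymptotic to $e^{-2}(3N-1)!!/6^N$. For fixed $\ell\ge3$, the number of cycles of length $\ell$ converges in distribution to a Poisson variable with mean $2^\ell/(2\ell)$. With probability tending to one, no subgraph of bounded size has more edges than nodes. See [16, Section 2].
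- **(F2)** Fix $K$, and choose at random $K$ distinct edges, an orientation of each, and a cyclic order on them. With probability tending to one, some HC traverses these edges with the chosen orientations and in the chosen order (Robinson and Wormald [14]).

Almost every cubic graph is Hamiltonian [13], so the optimal value in the next theorem is $-N$ with probability tending to one.

**Theorem 4.7.** *For every $\epsilon>0$, with probability tending to one, problem (1.1) on a random cubic graph has a nondegenerate local minimizer with $0<|f|<\epsilon N$.*

*Proof.* Fix $K>\epsilon^{-3}$ large enough for Theorem 4.5. The nodes of any cycle of length $2K$ can be labeled $x_a,y_a$, $a\in\mathbb Z_K$, so that $y_a$ is adjacent to $x_{a+W}$ and $x_{a+W+1}$. Call the labeled cycle *good* if $\Gamma$ has disjoint paths from $x_a$ to $y_a$, $a\in\mathbb Z_K$, that cover all nodes. A good cycle gives a subdivision of $Q_t$ in $\Omega$, and hence the required minimizer.

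Call the cycle *separated* if it has no chord and the outside neighbors $x_a',y_a'$ of its nodes are distinct and pairwise nonadjacent. By (F1), all cycles of length $2K$ are separated with probability tending to one.

Given a separated labeled cycle, delete its nodes and add the oriented edges $(y_a',x_{a+1}')$, $a\in\mathbb Z_K$. The result is a cubic graph on $N-2K$ nodes. If it has an HC that traverses the new edges with these orientations and in the order of $a$, then the original cycle is good.

The original graph and its labeled cycle can be recovered from the list of deleted nodes, the smaller graph, and the list of new edges. Let $\nu_N$ be the number of cubic graphs on $N$ labeled nodes. By (F2), the expected number of separated labeled cycles that are not good is at most

$$o(1)\,N^{2K}(3N)^K\,\frac{\nu_{N-2K}}{\nu_N}=o(1),$$

since $\nu_{N-2K}/\nu_N=O(N^{-3K})$ by (F1).

Thus the lower limit of the probability in the theorem is at least the limiting probability of a cycle of length $2K$, which is $1-\exp(-4^K/(4K))$. Letting $K\to\infty$ completes the proof. ∎

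## 5. Conclusions

We showed that $-3N/4$ is the exact level below which the determinant formulation has no stationary points other than Hamiltonian cycles. Below this level, rounding succeeds and convergent descent methods terminate finitely, on every graph. Above it, we found local minimizers that satisfy the second-order sufficient conditions on complete graphs and on almost all cubic graphs.

Two questions remain open. The best constant in the Hamiltonicity gap is only located between $1/4$ and $31/64$. Our results also do not estimate the probability that a particular method, started at random, is attracted to a spurious minimizer.

## Appendix

### Proof of Lemma 4.4

We have $a_1=-0.11920\ldots$, $a_2=0.000335\ldots$, and $|a_k|\le1.001\,e^{-2k^2}$ for $k\ge2$. Hence

$$\sum_{k\ge2}k^2|a_k|<0.0014,\qquad\sum_{k\ge2}k^2|a_k|e^{k^2}<0.075,\qquad\sum_{k\text{ odd}}|a_k|(e^{k^2}-1)<0.21.$$

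We repeatedly use $1-\cos k\varphi\le k^2(1-\cos\varphi)$. By symmetry, assume $0\le\varphi\le\pi$.

Suppose first that $\sigma=-s$ with $0\le s\le1$. Since $e^{k^2s}-1\le s(e^{k^2}-1)$ and $a_k>0$ for even $k$,

$$\begin{aligned}\Phi(\sigma,\varphi)-\Phi(0,0)&=\frac s2+2\sum_{k\ge1}a_k(e^{k^2s}-1)-2\sum_{k\ge1}a_ke^{k^2s}(1-\cos k\varphi)\\&\ge(0.5-0.42)\,s+2(0.119-0.075)(1-\cos\varphi).\end{aligned}$$

This is positive unless $s=\varphi=0$.

Now let $0<\sigma\le1$. Averaging $1-\cos kX\le k^2(1-\cos X)$ over a normal variable $X$ with mean $\varphi$ and variance $2\sigma$ gives

$$1-e^{-k^2\sigma}\cos k\varphi\le k^2(1-e^{-\sigma}\cos\varphi).$$

It therefore suffices to prove

$$\Theta(\sigma,\varphi)+0.235\,(1-e^{-\sigma}\cos\varphi)>\sigma/2.\tag{A.1}$$

Both terms on the left are nonnegative. We consider four cases.

**Case 1:** $\sigma\le1/2$ and $\varphi\le3\sqrt\sigma$. The term $m=0$ gives $\Theta\ge\sqrt{2\pi}\,e^{-9/4}>1/4$.

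**Case 2:** $\sigma\le1/2$ and $\varphi\ge3\sqrt\sigma$. The function $(1-\cos z)/z^2$ decreases on $(0,\pi]$ and exceeds $1/3$ at $z=3/\sqrt2$. Hence $1-\cos\varphi\ge3\sigma$, and

$$1-e^{-\sigma}\cos\varphi\ge4\sigma e^{-\sigma}\ge2.4\,\sigma.$$

This implies (A.1).

**Case 3:** $\sigma\ge1/2$ and $\varphi\le2$. Here $\Theta/\sigma\ge\sqrt\pi\,\sigma^{-3/2}e^{-1/\sigma}$. The right side first increases and then decreases, and it exceeds $0.65$ at both $\sigma=1/2$ and $\sigma=1$.

**Case 4:** $\sigma\ge1/2$ and $\varphi\ge2$. The second term in (A.1) exceeds $0.27$. Put $q=e^{-\sigma}$. Jacobi's triple product

$$\Theta=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\varphi+q^{4m-2})$$

shows that $\Theta$ is smallest at $\varphi=\pi$. Using $q^5<0.1$ and $q^4\ge q/2-3/16$, we obtain

$$\Theta\ge1-2q+2q^4-2q^9\ge1-2q+1.8q^4\ge0.6625-1.1q.$$

The function $0.9325-1.1e^{-\sigma}-\sigma/2$ is concave and exceeds $0.01$ at both $\sigma=1/2$ and $\sigma=1$. This proves (A.1). ∎
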